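# CAYLEY'S PROBLEM FOR THE INTERMEDIATE NEWTON-KANTOROVICH METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which polynomial splittings $P=F+G$ of a polynomial with simple zeros make the intermediate Newton-Kantorovich method converge from almost every complex starting point. For real splittings of a real quadratic, this happens if and only if $F''/P''$ is a constant in $[1/2,1]$. In each degree $d\ge3$ we find a nonempty open set of complex polynomials for which Newton's method converges almost everywhere, but no polynomial splitting with $\deg G\ge2$ does.

**MSC 2020.** 65H04, 37F10, 37F46.

**Key words.** Intermediate Newton-Kantorovich method, Cayley's problem, general convergence, normal family, parabolic implosion.

## 1. INTRODUCTION

We study the global behaviour of an iteration for the equation

$$P(z)=F(z)+G(z)=0, \tag{1}$$

where $F,G$ are complex polynomials and $P$ is monic of degree $d\ge2$ with simple zeros. The intermediate Newton-Kantorovich method (INKM)

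$$x_{n+1}=x_n-\frac{P(x_n)}{F'(x_n)+G'(x_0)}\quad(n\ge0),\quad(x_0\in\mathbb C), \tag{2}$$

is Newton's method when $G$ is affine, and the modified Newton method when $F$ is affine. Uko and Velásquez Ossa [12] and Argyros and Khattri [1] proved semilocal convergence theorems for it in Banach spaces. Those theorems require a good starting point.

Schröder [9] and Cayley [3] asked what Newton's method does from an arbitrary starting point. For a quadratic it converges to the nearer zero. In each degree $d\ge3$ it fails on an open set for some polynomials. The splitting in (2) is at our disposal, so we ask: *which splittings make (INKM) converge from almost every starting point?*

The closest general result known to us is McMullen's [5]. He proved that no purely iterative algorithm is generally convergent in degree $d\ge4$, and he constructed one for cubics. Such an algorithm assigns to $P$ a single rational map, depending rationally on the coefficients. His theorem does not cover (2), where the map changes with $x_0$ and only one of its orbits is used. Indeed, these maps can have extraneous attracting cycles which that orbit never approaches (Remark 2.9).

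We prove the following.

- For $d=2$ and real $P,F$, convergence holds almost everywhere exactly when $F''/P''$ is a constant in $[1/2,1]$. The basins are then Cayley's half-planes (Theorem 2.8).
- For each $d\ge3$ there is a nonempty open set of polynomials for which a polynomial splitting gives convergence almost everywhere exactly when $G$ is affine (Theorem 2.10).

The second result includes cubics, and it assumes nothing about how the splitting depends on $P$. Its proof uses parabolic implosion, a technique of Douady, Lavaurs and Shishikura [4, 10] which Oudkerk [7] extended to several petals. We prove the version needed, using a differential form due to Buff (see [8]). Standard facts on rational iteration are taken from [2, 6].

Section 2 gives the convergence analysis, and Section 3 illustrates the quadratic case.

## 2. GLOBAL CONVERGENCE ANALYSIS OF (INKM)

Put $m=d-1$, and let $\lambda$ be the coefficient of $z^d$ in $F$. Moving an affine term between $F$ and $G$ does not change (2). For $x_0=w$, the method iterates the map

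$$N_s(z)=z-\frac{P(z)}{F'(z)+s},\qquad s=G'(w).$$

The iterates $x_n(w)$ are rational functions of $w$. They fix every zero of $P$, so they are nonconstant. A denominator in (2) vanishes for only countably many $w$.

Call $w$ *successful* if (2) is well defined and converges to a zero of $P$. Call the splitting *defective* if some open disc contains at most countably many successful points.

The multiplier of $N_s$ at a zero $\zeta$ is $1-1/\iota_\zeta(s)$, where

$$\iota_\zeta(s)=\frac{F'(\zeta)+s}{P'(\zeta)}.$$

Thus $\zeta$ is repelling if $\iota_\zeta\ne0$ and $\operatorname{Re}\iota_\zeta<1/2$. An orbit converges to a repelling fixed point only by landing on it. Also, the polynomial $\iota_\zeta(G'(w))$ equals $1$ at $w=\zeta$, so it has finitely many zeros. Hence

$$\{w:\ \operatorname{Re}\iota_\zeta(G'(w))<\tfrac12,\ x_n(w)\to\zeta\}\quad\text{is countable.} \tag{3}$$

A *trap* for $N_s$ is an open disc from which no orbit converges to a zero of $P$. An attracting cycle in $\mathbb C$ avoiding the zeros of $P$ provides a trap. The same disc remains a trap under small perturbations.

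We begin with several lemmas.

**LEMMA 2.1.** *Assume that the splitting is not defective. Let $D$ be a domain, and let $B$ be a trap for $N_{G'(w)}$ for all $w\in D$. Then every $x_n$ omits $B$ on $D$. Moreover, $x_n$ converges locally uniformly on $D$ to a single zero $\zeta$, and $\operatorname{Re}\iota_\zeta(G'(w))\ge1/2$ on $D$.*

*Proof.* The open set $D\cap x_n^{-1}(B)$ has no successful point, so it is empty. By Montel's theorem, $\{x_n\}$ is normal on $D$. Uncountably many points of $D$ lead to the same zero $\zeta$, so Vitali's theorem gives $x_n\to\zeta$ on $D$. The last assertion follows from (3). □

**LEMMA 2.2.** *If $\deg F>d$, the splitting is defective.*

*Proof.* Put $k=\deg F-d\ge1$. Uniformly for bounded $s$,

$$N_s(z)=z\bigl(1-cz^{-k}+O(z^{-k-1})\bigr)\quad(z\to\infty),\qquad c\ne0.$$

One step therefore changes $y=-z^k/(kc)$ by $1+O(1/z)$. Orbits starting where $\operatorname{Re}y$ is large tend to infinity. So there is a common trap over a disc $D$ containing all zeros of $P$. Since $x_n$ fixes each zero, the conclusion of Lemma 2.1 fails. □

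**LEMMA 2.3.** *Let $\varphi_c(u)=cu+O(u^2)$ be holomorphic near $(c,u)=(1,0)$, with $\varphi_1\ne\mathrm{id}$. Then there are pairs $(c,u)$ arbitrarily close to $(1,0)$ such that $|c|>1$ and $u\ne0$ is an attracting fixed point of $\varphi_c$.*

*Proof.* Put $A(c,u)=\varphi_c(u)/u$, so that $A(c,0)=c$. The equation $A=1$ defines a holomorphic function $c(u)$. It is nonconstant because $\varphi_1\neq\mathrm{id}$. Write $c(u)=1+au^k+\cdots$ with $a\ne0$. Then

$$\varphi_{c(u)}'(u)=1-u\,c'(u)\,\partial_cA=1-kau^k(1+o(1)).$$

Take $u$ small with $au^k>0$. □

The next lemma uses the fact that the first step of (2) is always a Newton step.

**LEMMA 2.4.** *Let $P_*$ be monic of degree $d$, with at least one simple zero. For $P$ near $P_*$, the coefficients of $F''$ are bounded uniformly over all nondefective splittings of $P$.*

*Proof.* Otherwise there are $P_\nu\to P_*$ with nondefective splittings such that the coefficient norm of $G_\nu''$ tends to infinity. By Lemma 2.2, $\deg G_\nu\le d$. Move to the origin a zero of $P_\nu$ that tends to a simple zero of $P_*$. After dividing by a constant and moving a linear term, we have $P_\nu'(0)=1$ and $G_\nu'(0)=0$.

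Choose $\rho_\nu\to0$ so that $g_\nu(u)=G_\nu'(\rho_\nu u)$ has maximum modulus $1$ on $|u|\le1$. Along a subsequence, $g_\nu$ tends to a nonconstant polynomial $g$ with $g(0)=0$. Also $p_\nu(u)=P_\nu(\rho_\nu u)/\rho_\nu\to u$. The rescaled iterates $u_{\nu,n}(t)=x_n(\rho_\nu t)/\rho_\nu$ are generated by

$$f_{\nu,t}(u)=u-\frac{p_\nu(u)}{p_\nu'(u)-g_\nu(u)+g_\nu(t)}\ \longrightarrow\ f_t(u)=u-\frac{u}{1+g(t)-g(u)}.$$

The limit depends on $t$ through $\sigma=1+g(t)$, which takes every complex value. Its multiplier at $0$ is $\mu(t)=1-1/\sigma$. Near $\sigma=1/2$, the number $\mu^2$ is a local parameter and $\deg f_t\ge2$.

Apply Lemma 2.3 to $f_t\circ f_t$. We obtain a disc $D$ on which $\mu$ is holomorphic with $|\mu|>1$, and a common trap for $f_{\nu,t}$ for all $t\in D$ and large $\nu$. By Lemma 2.1, the functions $u_{\nu,n}$, for all $n$ and large $\nu$, form a normal family on $D$.

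We have $u_{\nu,1}=(tp_\nu'-p_\nu)/p_\nu'\to0$. The numerator is a nonzero polynomial of degree $d$. After division by its coefficient norm, it has a nonzero subsequential limit. Choose $t_1\in D$ where this limit does not vanish. Since $\mu$ is nonconstant, there are a closed disc $D_1\subset D$ and numbers $1<a<b<|\mu(t_1)|$ with $|\mu|<a$ on $D_1$. By the choice of $t_1$,

$$\sup_{D_1}|u_{\nu,1}|\le C|u_{\nu,1}(t_1)|.$$

Choose $\delta>0$ so that, for $|u|\le\delta$ and large $\nu$,

$$|f_{\nu,t}(u)|\le a|u|\quad(t\in D_1),\qquad b|u|\le|f_{\nu,t_1}(u)|\le C|u|.$$

Let $n_\nu$ be the first $n\ge1$ with $|u_{\nu,n}(t_1)|>\delta$. Then $n_\nu\to\infty$ and $b^{n_\nu-2}|u_{\nu,1}(t_1)|\le\delta$. Consequently

$$\sup_{D_1}|u_{\nu,n_\nu}|\le C\delta\,a^{n_\nu-1}b^{2-n_\nu}\to0.$$

By normality, $u_{\nu,n_\nu}\to0$ throughout $D$. This is false at $t_1$. □

In the next three lemmas, $d\ge3$ and

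$$P_*(z)=z^m(z-1).$$

**LEMMA 2.5.** *Let $\deg F\le d$. There are numbers $\kappa$ arbitrarily close to $0$, with $\operatorname{Re}\kappa<0$, that have the following property. Suppose that $F_\nu\to F$, $\deg F_\nu\le d$, and*

$$F_\nu'(1)+s_\nu-\frac12+\frac{iq_\nu}{2\pi}\to\kappa \tag{4}$$

*for some integers $q_\nu\to+\infty$. Then, for large $\nu$, the map*

$$N_\nu(z)=z-\frac{P_*(z)}{F_\nu'(z)+s_\nu}$$

*has an attracting cycle in $\mathbb C\setminus\{0,1\}$.*

*Proof.* At first $\kappa$ is arbitrary. For large $\nu$, the constants in the estimates below, and all the limit functions, depend only on $F$ and $d$. Write $s=s_\nu$, $q=q_\nu$ and $T=2\pi is$. By (4), $T-q$ is bounded.

*Step 1: the flow.* Let

$$\Lambda(y)=(1-y)\exp\Bigl(\sum_{k=1}^{m-1}\frac{y^k}{k}\Bigr),\qquad\text{so that}\qquad\frac{\Lambda'}{\Lambda}=\frac{y^{m-1}}{y-1}.$$

The branch of $\Lambda^{-1}$ sending $0$ to $1$ continues along every segment from $0$ in $\mathbb C\setminus[1,\infty)$. Indeed, the only critical value is $\Lambda(0)=1$, and a lifted segment cannot escape to infinity because $\Lambda/\Lambda'$ is bounded for large $y$. This branch maps $(0,1)$ onto itself.

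Put $h(\tau)=1/\Lambda^{-1}(e^{-\tau})$. This function is holomorphic off the half-lines $2\pi ik+(-\infty,0]$, $k\in\mathbb Z$. It has period $2\pi i$, omits $0$ and $1$, and satisfies $h'=-P_*(h)$. Since $-\log\Lambda(y)=y^m/m+\cdots$, we have $h(\tau)\sim(m\tau)^{-1/m}$ as $\tau\to0$, with the principal branch.

For a large constant $K$, define

$$H_\nu(\sigma)=h(\sigma/s)\quad\text{on}\quad\Sigma_\nu=\{K<|\sigma|<\tfrac34q,\ -\tfrac{6\pi}5<\arg\sigma<\tfrac\pi5\},$$

and put $\beta(z)=(1+|z|)^m/|s|$. Since $\arg s\to-\pi/2$, we get $\beta(H_\nu(\sigma))=O(1/|\sigma|)$ on $\Sigma_\nu$.

*Step 2: a coordinate in which $N_\nu$ is almost a translation.* Put $v(z)=N_\nu(z)-z$. Where $\beta=\beta(z)$ is small, Cauchy's estimates give

$$v=O(\beta(1+|z|)),\qquad v'=O(\beta),\qquad v''=O(\beta/(1+|z|))$$

on the disc of radius $(1+|z|)/2$ about $z$. Consider the form

$$\omega=\frac{v'}{\log(1+v')}\,\frac{dz}{v}.$$

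For $0\le\theta\le1$ we have

$$v(z+\theta v)=v(z)\bigl(1+\theta v'(z)+O(\beta^2)\bigr),\qquad v'(z+\theta v)=v'(z)+O(\beta^2).$$

Integrating along the segment, we get

$$\int_z^{N_\nu(z)}\omega=1+O(\beta^2)\qquad(z\ne0,1). \tag{5}$$

Let $\Theta_\nu$ be the primitive of $H_\nu^*\omega$ on $\Sigma_\nu$ with $\Theta_\nu(2K)=2K$. Evaluating at $z=H_\nu(\sigma)$,

$$\Theta_\nu'(\sigma)=\frac{v'}{\log(1+v')}\Bigl(1+\frac{F_\nu'}{s}\Bigr)=1+O(1/|\sigma|).$$

Hence $\Theta_\nu(\sigma)=\sigma+O(\log|\sigma|)$. For a large constant $K_1$, let

$$S_\nu=\{K_1<|t|<\tfrac23q,\ -\tfrac{9\pi}8<\arg t<\tfrac\pi8\}.$$

For $t\in S_\nu$, Rouché's theorem gives a unique solution of $\Theta_\nu(\sigma)=t$ in $|\sigma-t|<|t|/10$. Put $Z_\nu(t)=H_\nu(\sigma)$. Then $Z_\nu$ is holomorphic and $Z_\nu^*\omega=dt$. Define

$$g_\nu(t)=t+\int_{Z_\nu(t)}^{N_\nu(Z_\nu(t))}\omega.$$

By (5) and uniqueness for differential equations,

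$$g_\nu(t)=t+1+O(|t|^{-2}),\qquad N_\nu\circ Z_\nu=Z_\nu\circ g_\nu, \tag{6}$$

at distance more than $2$ from $\partial S_\nu$.

For $|\sigma-q/2|<q/8$, the difference $T'=\Theta_\nu(\sigma)-\Theta_\nu(\sigma-T)$ is constant, by periodicity of $h$. It is the integral of $\omega$ along $h(\tau)$ as $\tau$ runs from $-\pi i$ to $\pi i$ through the right half-plane. Pushing this path to the right contracts the loop to a small clockwise loop about $1$. Put $\iota=F_\nu'(1)+s$. The residue theorem and (4) give

$$T'=\frac{-2\pi i}{\log(1-1/\iota)}=q+2\pi i\kappa+o(1). \tag{7}$$

By the uniqueness in the definition of $Z_\nu$,

$$Z_\nu(t)=Z_\nu(t-T')\qquad(|t-q/2|<q/10). \tag{8}$$

*Step 3: the return map.* In the coordinate $u=z/s^{1/m}$, the maps $N_\nu$ converge near $0$ to

$$f(u)=u-\frac{u^d}{1+d\lambda u^m}.$$

This rational map has degree at least $m\ge2$. Also $H_\nu(\sigma)/s^{1/m}\to(m\sigma)^{-1/m}$. The definition of $\omega$ is invariant under scaling, so $\Theta_\nu$, $Z_\nu/s^{1/m}$ and $g_\nu$ converge locally uniformly. The last two limits, $Z$ and $g$, satisfy

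$$f\circ Z=Z\circ g,\qquad g(t)=t+1+O(|t|^{-2}),\qquad Z(t)\sim(mt)^{-1/m}.$$

Let $\Pi=\{\operatorname{Im}t<-Y\}$ with $Y$ large. The maps $t\mapsto g_\nu(t+k)-k-1$ differ from the identity by $O(|t+k|^{-2})$, together with their derivatives. The sum of these bounds over $k\in\mathbb Z$ is $O(1/|\operatorname{Im}t|)$. Therefore

$$E(t)=\lim_{j,k\to\infty}\bigl(g^{\circ(j+k)}(t-j)-k\bigr)$$

exists locally uniformly on $\Pi$. It satisfies $E(t+1)=E(t)+1$ and $E(t)=t+O(1/|\operatorname{Im}t|)$.

Put $j=\lfloor q/2\rfloor$. The tails of the compositions are small uniformly in $\nu$, so (7) yields

$$R_\nu(t):=g_\nu^{\circ q}(t-j)-T'+j\ \longrightarrow\ E(t)-2\pi i\kappa \tag{9}$$

locally uniformly on $\Pi$. On compact subsets of $\Pi$ and for large $\nu$, (6) and (8) give

$$N_\nu^{\circ q}\bigl(Z_\nu(t-j)\bigr)=Z_\nu\bigl(R_\nu(t)-j\bigr). \tag{10}$$

*Step 4: $E$ is not the identity.* This is a known property of horn maps, and we include the argument. The same summability defines

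$$\chi(t)=\lim_{k\to\infty} g^{\circ k}(t-k),\qquad\Phi(t)=\lim_{k\to\infty}\bigl(g^{\circ k}(t)-k\bigr)$$

on $\Pi\cup(-V)$ and $\Pi\cup V$, respectively. Here $V=\{|\arg t|<\pi/10,\ |t|>K_2\}$ with $K_2$ large. Both maps are uniformly close to the identity, and $E=\Phi\circ\chi$ far down in $\Pi$. The function $\Psi=Z\circ\chi$ satisfies $\Psi(t+1)=f(\Psi(t))$. It therefore extends to a nonconstant meromorphic function on $\mathbb C$.

Suppose that $E=\mathrm{id}$. Then $\Psi\circ\Phi=Z$ on an open subset of $V$, and hence on $V$. Given $t\in\mathbb C$, Rouché's theorem shows that $t+k\in\Phi(V)$ for large $k$. Thus $f^{\circ k}(\Psi(t))\in Z(V)$. The iterates of $f$ tend uniformly to $0$ on the open set $Z(V)$. So $\Psi$ omits the Julia set of $f$, which is infinite. This contradicts Picard's theorem.

*Step 5: the choice of $\kappa$.* In the variable $\xi=e^{-2\pi it}$, the map $E$ induces a germ $\varphi(\xi)=\xi+O(\xi^2)$ different from the identity. The map $E-2\pi i\kappa$ induces $c\varphi$, where $c=e^{-4\pi^2\kappa}$.

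Lemma 2.3 gives arbitrarily small $\kappa$ with $\operatorname{Re}\kappa<0$ for which $c\varphi$ has a small nonzero attracting fixed point. At a lift $t$ of this point, $E(t)-2\pi i\kappa-t$ is an integer close to $0$, so it vanishes. By (9), $R_\nu$ has an attracting fixed point for large $\nu$. Since $Z_\nu$ is locally injective with values in $\mathbb C\setminus\{0,1\}$, (6) and (10) give the required cycle. □

**LEMMA 2.6.** *Let $\mathcal K$ be a compact set of polynomials of degree at most $d$. There is $\alpha_0>0$ with the following property. For all $F\in\mathcal K$ and all real $\alpha$ with $0<|\alpha|<\alpha_0$, the line $ie^{i\alpha}\mathbb R$ contains a point $s$ such that $\operatorname{Re}(F'(1)+s)<1/2$ and $z-P_*/(F'+s)$ has an attracting cycle in $\mathbb C\setminus\{0,1\}$.*

*Proof.* Suppose that the assertion fails for $F_\nu\to F$ and $\alpha_\nu\to0$, with all $\alpha_\nu$ of one sign. Complex conjugation reverses this sign and preserves $\operatorname{Re}F'(1)$. So we may assume that $\alpha_\nu>0$ if $\operatorname{Re}F'(1)<1/2$, and $\alpha_\nu<0$ otherwise.

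Choose $\kappa$ from Lemma 2.5 so small that $s_*=\kappa+\frac12-F'(1)$ has real part of the same sign as $\alpha_\nu$. Let $q_\nu$ be an integer nearest to $2\pi\operatorname{Re}s_*\cot\alpha_\nu$, so that $q_\nu\to+\infty$. Take $s_\nu\in ie^{i\alpha_\nu}\mathbb R$ with $\operatorname{Im}s_\nu=\operatorname{Im}s_*-q_\nu/(2\pi)$. Then

$$\operatorname{Re}s_\nu=-\operatorname{Im}s_\nu\tan\alpha_\nu\to\operatorname{Re}s_*,$$

and (4) holds. Thus $s_\nu$ has both properties for large $\nu$, a contradiction. □

Fix distinct real numbers $b_1,\dots,b_m$, and put

$$Q(u)=\prod_{j=1}^m(u-b_j),\qquad P_\varepsilon(z)=(z-1)\prod_{j=1}^m(z-\varepsilon b_j).$$

**LEMMA 2.7.** *Let $\varepsilon=re^{i\psi}$, where $|\psi|$ is small enough and then $r>0$ is small enough. For every $P$ near $P_\varepsilon$, Newton's method converges to a zero from almost every starting point.*

*Proof.* It suffices to show that every critical orbit of the Newton map of $P_\varepsilon$ converges to a zero. This condition is open. It implies that the map is hyperbolic and that the basins of the zeros have full measure [2, Chapter V]. The critical points are zeros of $P_\varepsilon$ or of $P_\varepsilon''$.

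In the coordinate $u=z/\varepsilon$, the Newton map tends to $N_Q=u-Q/Q'$ as $r\to0$. Moreover, $m-2$ zeros of $P_\varepsilon''$ tend to those of $Q''$. Each zero of $Q''$ lies between consecutive zeros of $Q'$, as does exactly one zero of $Q$. Since $|Q'|$ decreases from the former point to the latter, the $N_Q$-orbit converges monotonically to that zero of $Q$. Convergence persists for small $r$.

The remaining zero of $P_\varepsilon''$ tends to $z=(m-1)/d$. The Newton map of $P_*$ is $z\mapsto z(m-1-mz)/(m-dz)$, and under it this point decreases to $0$. Hence, for any fixed $\delta>0$, the critical orbit reaches a point with $|z|<\delta$, $|u|\to\infty$ and $\arg u=-\psi+o(1)$ as $r\to0$.

Fix a large $K>3\max|b_j|$. While $|z|<\delta$ and $|u|\ge K$, the next point is $u^+=N_Q(u)(1+O(|z|))$. The function $N_Q(u)/u$ has real coefficients and equals $1-1/m$ at infinity. So, for small $\delta$,

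$$\frac13\le\Bigl|\frac{u^+}{u}\Bigr|\le1-\frac1{2m},\qquad|\arg u^+|\le\Bigl(1+\frac C{|u|}\Bigr)|\arg u|+C|z|.$$

Summing geometric series, we find that the orbit reaches $K/3\le|u|<K$ with $\arg u=O(|\psi|+\delta)+o(1)$. The segment $[K/3,K]$ lies in the $N_Q$-basin of the largest zero of $Q$. A fixed neighbourhood of it lies in the corresponding basin for all small $r$. Taking $\delta$ and $|\psi|$ small finishes the proof. □

We can now prove the main results.

**THEOREM 2.8.** *Let $P=(z-\zeta_1)(z-\zeta_2)$ with $\zeta_1\ne\zeta_2$.*

*(a) Suppose that $\deg F=2$ and $\lambda\in[1/2,1]$. If $|x_0-\zeta_1|<|x_0-\zeta_2|$, then (INKM) is well defined and*

$$\Bigl|\frac{x_n-\zeta_1}{x_n-\zeta_2}\Bigr|\le\Bigl|\frac{x_0-\zeta_1}{x_0-\zeta_2}\Bigr|^{n+1}\quad(n\ge0), \tag{11}$$

*with equality if $\lambda=1/2$. No point equidistant from the zeros is successful.*

*(b) The splitting is defective if $\deg F>2$, if $\operatorname{Re}\lambda<1/2$, or if $\lambda$ is real and greater than $1$.*

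*In particular, for real $P$ and $F$, almost every complex starting point is successful if and only if $F''/P''$ is a constant in $[1/2,1]$.*

*Proof.* By Lemma 2.2 we may assume that $\deg F\le2$. After an affine change of variable, $P=z^2-1$.

(a) Put

$$y_n=(2\lambda-1)x_n+2(1-\lambda)x_0,\qquad\Gamma(z)=\frac{z-1}{z+1}.$$

The denominator in (2) is $x_n+y_n$, so each step is a secant step through $x_n$ and $y_n$. The classical identity for such a step reads

$$x_{n+1}=\frac{x_ny_n+1}{x_n+y_n},\qquad\Gamma(x_{n+1})=\Gamma(x_n)\Gamma(y_n). \tag{12}$$

Let $\operatorname{Re}x_0>0$. The set $\{|\Gamma|\le|\Gamma(x_0)|\}$ is a closed disc in the open right half-plane. If it contains $x_n$, it also contains the convex combination $y_n$. Hence $x_n+y_n\neq0$, and (11) follows from (12) by induction. For $\lambda=1/2$ we have $y_n=x_0$, which gives equality. If $x_0$ is imaginary, all defined iterates are imaginary.

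(b) Put $\sigma=(1-\lambda)w$. Then $\iota_{\pm1}(G'(w))=\lambda\pm\sigma$. If $\operatorname{Re}\lambda<1/2$, apply (3) to both zeros on a small disc about $w=0$.

Let $\lambda>1$ and $0<\sigma<\lambda$. In the coordinate $y=\lambda z+\sigma$, the iteration is

$$y\mapsto ay+b+\frac cy,\qquad a=1-\frac1{2\lambda},\quad b=\frac\sigma\lambda,\quad c=\frac{\lambda^2-\sigma^2}{2\lambda}.$$

The number $\rho=b^2/(ac)$ increases from $0$ to $\infty$ with $\sigma$. It equals $4a/(1+a)$ at $\sigma=\lambda-1/2$. Choose $\sigma$ so that

$$\rho=\Bigl(\frac{1+2a}{1+a}\Bigr)^2\in\Bigl(\frac{4a}{1+a},\,4\Bigr). \tag{13}$$

The roots of $y^2+(b/a)y+c/(1+a)$ are then distinct and form a 2-cycle. Its multiplier is $(1+2a)^2-(1+a)^2\rho=0$. So there is a common trap over a disc about $w=\sigma/(1-\lambda)$.

Suppose that the splitting is not defective. By (13), $\iota_{-1}=\lambda-\sigma<1/2$, so Lemma 2.1 gives $x_n(w)\to1$. But the orbit starts at $y=w<0$. The negative half-line is invariant, because the maximum of the map there is $b-2\sqrt{ac}<0$. The zero $1$ has $y=\lambda+\sigma>0$, a contradiction. □

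**Remark 2.9.** The choice (13) produces a superattracting 2-cycle for $1/2<\lambda<1$ as well. By (a), the method never converges to it. Thus an extraneous attracting cycle does not by itself make a splitting defective.

**THEOREM 2.10.** *For every $d\ge3$ there is a nonempty open set $\mathcal U$ of monic complex polynomials of degree $d$ with simple zeros such that, for each $P\in\mathcal U$:*

*(a) Newton's method converges to a zero from almost every starting point;*

*(b) every polynomial splitting $P=F+G$ with $\deg G\ge2$ is defective.*

*Proof.* Normalize $F(0)=F'(0)=0$. By Lemmas 2.2 and 2.4, the polynomials $F$ in nondefective splittings of polynomials near $P_*=z^m(z-1)$ lie in a compact set $\mathcal K$. Fix $\psi>0$ so small that Lemma 2.7 applies, and that Lemma 2.6 applies with $\alpha=(m-1)\psi$.

Let $\mathcal U_\delta$ be the open set of monic polynomials whose zeros can be written as

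$$\zeta_j=re^{i\psi}b_j'\quad(1\le j\le m)\quad\text{and}\quad\zeta_d,$$

with $0<r<\delta$, $|b_j'-b_j|<\delta$ and $|\zeta_d-1|<\delta$. For small $\delta$ these zeros are simple. We claim that (b) holds on $\mathcal U_\delta$ for some small $\delta$.

Otherwise there are $P_\nu\in\mathcal U_{1/\nu}$ with nondefective splittings and $\deg G_\nu\ge2$. We have $P_\nu\to P_*$, and we may assume that $F_\nu\to F\in\mathcal K$. Take $s_0\in ie^{i\alpha}\mathbb R$ from Lemma 2.6. Its attracting cycle persists under perturbation. Hence there is a disc $H$ centred at $s_0$ such that the maps $z-P_\nu/(F_\nu'+s)$ have a common trap for all $s\in H$ and large $\nu$.

For large $\nu$, each zero $\zeta$ of $P_\nu$ satisfies $\operatorname{Re}\iota_\zeta(s)<1/2$ at some point of $H$. For $\zeta_d$ this holds at $s_0$. For $j\le m$ we have

$$r_\nu^{\,m-1}\iota_{\zeta_j}(s)\ \longrightarrow\ -\frac{se^{-i\alpha}}{Q'(b_j)}.$$

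Since $Q'(b_j)$ is real and $s_0e^{-i\alpha}$ is imaginary, this limit has negative real part on one half of $H$.

The polynomial $G_\nu'$ is nonconstant, so it maps any component $D$ of $(G_\nu')^{-1}(H)$ onto $H$. Lemma 2.1, applied to $D$, gives a single zero $\zeta$ with $\operatorname{Re}\iota_\zeta\ge1/2$ throughout $H$. This contradiction proves the claim.

Finally, $P_\varepsilon\in\mathcal U_\delta$ for $\varepsilon=re^{i\psi}$ with $r$ small. By Lemma 2.7, a small neighbourhood $\mathcal U\subset\mathcal U_\delta$ of such a polynomial also satisfies (a). □

**COROLLARY 2.11.** *Let $d\ge3$, and let the coefficients of the polynomial $F$ be rational functions of those of $P$. Then (INKM) fails to converge to a zero on a set of pairs $(P,x_0)$ of positive measure.*

*Proof.* Otherwise Fubini's theorem and Theorem 2.10 give $G''=0$ for almost every $P\in\mathcal U$, and hence identically. The method is then Newton's. For $P=z^d-mz+m$, its map has the superattracting cycle $\{0,1\}$, and an attracting cycle persists under perturbation. □

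**Remark 2.12.** Two cases are not decided here. For $d=2$, they are the nonreal $\lambda$ with $\operatorname{Re}\lambda\ge1/2$, of which only a bounded set can be nondefective by Lemma 2.4. For $d\ge3$, we do not determine whether some polynomial outside $\mathcal U$ has a splitting with $\deg G\ge2$ that converges almost everywhere.

## 3. A NUMERICAL EXAMPLE

Let $P(z)=z^2-11$.

First take $x_0=1$ and $F(z)=z^2/2$. In the notation of [1], $M_0=1/2$ and $\eta=5$, so the inequality $M_0\eta<1$ needed there fails. The modified Newton method gives $1,\ 6,\ -6.5,\ -22.125,\dots$ and diverges. (INKM) gives $1,\ 6,\ 17/7,\ 47/12,\dots$, which converges to $\sqrt{11}$ by Theorem 2.8.

Next take $x_0=7$ and $F(z)=3z^2/2$. The Kantorovich quantity of $P$ is $19/49<1/2$, so both Newton's method and the modified method converge. (INKM) iterates $N(z)=z-(z^2-11)/(3z-7)$ and gives

$$7,\quad4.2857,\quad3.0279,\quad3.9071,\quad3.0037,\ \dots$$

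Here

$$N(z)-3=\frac{2(z-4)^2}{3z-7},\qquad N(z)-4=\frac{(z-3)(2z-13)}{3z-7}.$$

These identities give $|N(N(z))-4|\le|z-4|/5$ on $[3.9,4.1]$. The iterates therefore converge to the cycle $\{3,4\}$, which is the cycle determined by (13) after rescaling.
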